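# A Model-Based Trust Region Method for Derivative-Free Optimization with Hidden Constraints and Few Failed Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study derivative-free minimization of a smooth function of $n$ variables under $m$ hidden constraints: an evaluation at an infeasible point fails and reveals nothing else. We assume exact function values, an interior starting point, a uniform constraint qualification, and known bounds on the problem constants. For linear constraints and all sufficiently small $\epsilon$, a randomized trust-region algorithm returns an $\epsilon$-KKT point after $O(n\epsilon^{-2}+mn\epsilon^{-1})$ evaluations, of which only $O(mn)$ fail. For smooth, possibly nonconvex constraints, it needs $O(mn\epsilon^{-2}\log\epsilon^{-1})$ evaluations. These counts hold in expectation.

We also prove lower bounds for all randomized methods whose evaluation budget is a fixed power of $1/\epsilon$. For linear constraints, $\Omega(mn)$ failures are necessary when $n$ exceeds a constant and $\epsilon$ is small. A single curved constraint can force $\Omega(n\epsilon^{-2}/\log\epsilon^{-1})$ failures when $n$ is at least of order $\epsilon^{-2}\log\epsilon^{-1}$.

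## 1 Introduction

In derivative-free optimization (DFO), the objective is often computed by a simulation that breaks down on some inputs. The user may have no formula for the inputs on which it works. A breakdown returns no function value, and in a physical experiment it may cost far more than a successful run. It is therefore natural to count failed evaluations separately.

We consider the problem

$$
\begin{array}{ll}
\min_{x\in\mathbb R^n} & f(x)\\
\text{subject to} & c_i(x)\le 0,\quad 1\le i\le m,\\
& Ax\le b,
\end{array}\tag{1}
$$

with feasible set $\mathcal F$. The constraints $Ax\le b$ are known and may be absent. The constraints $c_1,\dots,c_m$ are *hidden*, in the terminology of [2]. An evaluation at $x$ returns $f(x)$ if $x\in\mathcal F$ and otherwise *fails*. It never returns a constraint value or the index of a violated constraint.

Hallock and Billups [1] treat the case $m=0$. They show that quadratic interpolation on suitable feasible ellipsoids gives accurate gradients [1, Theorem 6.3], and they deduce convergence from the framework of [3]. Their ellipsoids are built from $A$ and $b$. They give no rate, and they leave black-box constraints to future work.

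This paper removes the requirement that the constraints be known, or linear, and determines what that costs. The following statements hold under Assumptions 5.1–5.3, for fixed problem constants and sufficiently small $\epsilon$.

- **Linear hidden constraints.** The algorithm makes $O(n\epsilon^{-2}+mn\epsilon^{-1})$ evaluations and $O(mn)$ failures in expectation (Corollary 6.3). The bound on failures does not grow as $\epsilon\to0$.
- **Smooth hidden constraints.** The algorithm makes $O(mn\epsilon^{-2}\log\epsilon^{-1})$ evaluations in expectation. The feasible set may be nonconvex and may have corners.
- **Lower bounds.** For budgets polynomial in $1/\epsilon$, the order $mn$ is optimal once $n$ exceeds a constant (Theorem 7.3). For one curved constraint in high dimension, the order $n\epsilon^{-2}$ is optimal up to logarithms, even if only failures are counted (Theorem 7.4).

Our hypotheses are not weaker than those of [1] in every respect. We need no second derivatives, but we assume a Lipschitz-type bound on the gradient and a bound on its norm over the initial level set. The algorithm also takes bounds on the problem constants as input. We do not determine whether a deterministic method can attain $O(mn)$ failures, or whether the factor $m$ is needed for curved constraints.

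## 2 Notation

Iterates are written $x^{(k)}$, and $e_1,\dots,e_n$ are the coordinate vectors. Norms are Euclidean unless they carry a subscript. The closed ball with center $x$ and radius $r$ is $B(x;r)$, and $\operatorname{Proj}_X$ is the projection onto a convex set $X$.

The rows of $A$ have unit length. We write the known constraints as $c_i(x)\le0$ with indices $i>m$, so a statement about all $i$ includes them. The initial level set is
$$\mathcal L=\{x\in\mathcal F\mid f(x)\le f(x^{(0)})\}.$$

## 3 Background

### 3.1 Literature Review

**Unrelaxable algebraic constraints.** For a known convex set, Hough and Roberts [4] build linear models from feasible points and prove an $O(\epsilon^{-2})$ iteration bound. Roberts [5] extends their theory to regression and quadratic models. Davar and Grapiglia [6] obtain $O(n\epsilon^{-2})$ evaluations for relaxable convex constraints and adapt their method to unrelaxable bounds.

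**Black-box constraints with values.** When constraint values are observed, the constraints can be modeled directly. The method of [7] uses such models to keep its iterates feasible. The safe methods of [8, 9] use constraint values and known smoothness bounds to keep their sample points feasible too.

**Hidden constraints.** Direct-search and sampling methods can handle pass/fail information, with asymptotic guarantees [10–12]. For convex objectives, Lee, Sidford and Vempala [13] optimize efficiently with a membership oracle. Learning polyhedra with membership queries is studied in [14, 15]. We know of no earlier matching bounds on the number of failures for (1).

**Sources of the techniques.** Our sample region is a simplified form of the safe ellipsoid in [1]. The estimation of a normal by differences at a random point comes from [13], and adding one halfspace for each counterexample is a standard device in query learning. Our boundary search is the classical egg-dropping strategy, a relative of the pricing search in [16]. The lower bounds combine a narrow descending valley, as in [17], a randomly hidden chain, as in [18], and a standard encoding argument. The added feature is that the chain advances only at points determined by the hidden boundary.

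### 3.2 Criticality Measure

Pass/fail tests cannot locate a boundary exactly, so we allow approximate complementarity.

**Definition 3.1** *A point $x\in\mathcal F$ is an $\epsilon$-KKT point if there are $\lambda_i\ge0$ with*
$$\Big\|\nabla f(x)+\sum_i\lambda_i\nabla c_i(x)\Big\|\le\epsilon,\qquad \sum_i\lambda_i|c_i(x)|\le\epsilon^2 .$$

For convex constraints, this controls the measure $\chi(x)=\|x-\operatorname{Proj}_{\mathcal F}(x-\nabla f(x))\|$ used in [1].

**Lemma 3.2** *If every $c_i$ is convex and $x$ is an $\epsilon$-KKT point, then $\chi(x)\le2\epsilon$.*

**Proof:** Let $y=\operatorname{Proj}_{\mathcal F}(x-\nabla f(x))$. The projection inequality and convexity give
$$\chi(x)^2\le-\nabla f(x)^T(y-x)\le\epsilon\chi(x)+\sum_i\lambda_i\big(c_i(y)-c_i(x)\big)\le\epsilon\chi(x)+\epsilon^2 .$$
Hence $\chi(x)\le2\epsilon$. □

## 4 Algorithm Template

The algorithm receives the constants $M,G,D,L,\sigma,r$ of Assumptions 5.1–5.3 below. It does not need $m$. Put $\Lambda=GL/\sigma^2$ and $\bar M=M+\Lambda$, and let the tolerance satisfy

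$$0<\epsilon\le\min\{G/\sqrt n,\ \bar Mr\}.\tag{2}$$

Define

$$
\begin{gathered}
\Delta=\frac{\epsilon}{5000\bar M},\qquad N=1+\Big\lfloor\frac{20000\bar MD}{\epsilon^2}\Big\rfloor,\qquad T=\min\Big\{N,\big\lfloor\sqrt{\bar M/\Lambda}\big\rfloor\Big\},\\
\beta=\frac{\sigma\epsilon}{100G},\qquad h=\frac{\sigma^2}{10\sqrt n},\qquad \Gamma=10^4\Big(n+N+\frac{G}{\sigma^2\epsilon}\Big),
\end{gathered}\tag{3}
$$

with $T=N$ when $\Lambda=0$.

The trust region radius is $\Delta$, and we take it as the unit of length. That is, we replace $f(x)$ by $f(\Delta x)/\Delta$ and $c_i(x)$ by $c_i(\Delta x)/\Delta$. Gradients are unchanged, while $M,L,r$ become $M'=M\Delta$, $L'=L\Delta$ and $r'=r/\Delta$. The algorithms and the lemmas of Sections 5 and 6 use these units, and the theorems use the original ones. From (2) and (3),

$$
\begin{gathered}
M'\le\frac{\epsilon}{5000},\qquad r'\ge5000,\qquad L'\le\frac h{500},\qquad T^2L'\le\frac{\sigma\beta}{50},\\
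\beta\le\frac\sigma{100},\qquad \Gamma\ge\max\Big\{\frac{1000}h,\frac{100}{\sigma\beta}\Big\}.
\end{gathered}\tag{4}
$$

The algorithm maintains an interior point near the iterate, together with linear models of the constraints it has met.

**Definition 4.1** *A point $z$ is a* center *if $c_i(z)\le-h$ for all $i$. A* cut *is an affine function $\ell$ with $\|\nabla\ell\|=1$. It is* suitable *for constraint $i$ on a set $X$ if there is $\nu\in[\sigma/2,1]$ such that*
$$|c_i(x)/\nu-\ell(x)|\le\beta\quad\text{and}\quad\|\nabla c_i(x)/\nu-\nabla\ell\|\le\beta\qquad\forall x\in X.$$

Each known constraint is a suitable cut for itself on $\mathbb R^n$.

**Algorithm 1: Trust Region Algorithm for Hidden Constraints**

**Step 0 (Initialization)** Set $k\leftarrow0$ and $z\leftarrow x^{(0)}$.

**Step 1 (Construct the Model)** If $T$ divides $k$, reset the collection of cuts $\mathcal C$ to the known constraints. With $t=h/\sqrt n$, evaluate $f$ at
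$$y^{(0)}=x^{(k)}+t(z-x^{(k)}),\qquad y^{(l)}=y^{(0)}+\tfrac{th}2e_l\quad(1\le l\le n).$$
Let $g$ be the gradient of the linear interpolant.

**Step 2 (Solve the Trust Region Subproblem)** Compute
$$s\in\arg\min\{g^Ts\mid\|s\|\le1,\ \ell(x^{(k)}+s)\le-2\beta\ \ \forall\ell\in\mathcal C\}.$$
If $g^Ts>-\epsilon/2$, **stop** and return $x^{(k)}$.

**Step 3 (Propose a Center)** Find $z^+\in B(x^{(k)};1)$ with $\ell(z^+)\le-\sigma/2$ for all $\ell\in\mathcal C$.

**Step 4 (Test Feasibility)** Evaluate $f$ in turn at $x^{(k)}+s$ and at the $2n$ points $z^+\pm\frac\sigma4e_l$. At the first failure, say at $y$, add *ConstructCut*$(z,y)$ to $\mathcal C$ and **go to Step 2**.

**Step 5 (Accept)** Set $x^{(k+1)}\leftarrow x^{(k)}+s$, $z\leftarrow z^+$, $k\leftarrow k+1$ and **go to Step 1**.

Steps 2 and 3 are convex problems and use no evaluations. Section 6 implements the subroutine so that it has the following property.

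**(C)** If $x\in\mathcal L$, $z\in B(x;2)$ is a center, and $y\in B(x;2)$ is infeasible, then *ConstructCut*$(z,y)$ is suitable on $B(x;T+1)$ for some constraint $i$ with $c_i(y)>-\sigma\beta/2$.

## 5 Convergence Analysis

**Assumption 5.1** *The function $f$ is differentiable on an open set containing $\mathcal F$. For some $M\ge1$,*
$$|f(y)-f(x)-\nabla f(x)^T(y-x)|\le\tfrac M2\|y-x\|^2\qquad\forall x,y\in\mathcal F.$$
*Moreover, $\|\nabla f\|\le G$ on $\mathcal L$ and $f(x^{(0)})-\inf_{\mathcal F}f\le D$.*

**Assumption 5.2** *Each $c_i$ is differentiable on $\mathbb R^n$. Its gradient has norm at most $1$ and is Lipschitz continuous with constant $L\ge0$.*

**Assumption 5.3** *There are $\sigma\in(0,1]$ and $r>0$ such that $B(x^{(0)};r)\subseteq\mathcal F$ and, for each $x\in\mathcal L$, some unit vector $u$ satisfies*
$$\nabla c_i(x)^Tu\le-\sigma\quad\text{whenever}\quad c_i(x)\ge-r.$$

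Assumption 5.3 is a uniform Mangasarian–Fromovitz condition. For linear constraints and a strictly feasible $x^{(0)}$, it always holds for some $\sigma$ and $r$. To see this, note that the linear program $\min_{x\in\mathcal F}\max_{i\in S}(-c_i(x))$ attains its value for each nonempty index set $S$. Take $r$ below every positive such value and below the distance from $x^{(0)}$ to the boundary. The constraints with $c_i(x)\ge-r$ are then simultaneously active at some feasible point. The direction from that point to $x^{(0)}$ decreases all of them, and there are only finitely many sets $S$.

Assumptions 5.1–5.3 and condition (2) are in force throughout Sections 5 and 6.

### 5.1 Centers and Sample Points

**Lemma 5.1** *Let $x\in\mathcal L$ and $z\in B(x;1)$. If all points $z\pm\frac\sigma4e_l$ are feasible, then $z$ is a center. In particular, $x^{(0)}$ is a center.*

**Proof:** If $c_i(x)<-r'$, then $c_i(z)\le1-r'\le-h$. Otherwise $\|\nabla c_i(z)\|\ge\sigma-L'\ge\sigma/2$, so some partial derivative at $z$ has magnitude at least $\sigma/(2\sqrt n)$. Feasibility of the corresponding test point gives
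$$c_i(z)\le-\frac{\sigma^2}{8\sqrt n}+\frac{L'}{32}\le-h.\qquad\square$$

**Lemma 5.2** *If $x^{(k)}\in\mathcal L$ and $z\in B(x^{(k)};2)$ is a center, then the sample points of Step 1 are feasible and $\|g-\nabla f(x^{(k)})\|\le\epsilon/8$.*

**Proof:** Write $x=x^{(k)}$. Each sample point has the form $x+t(y-x)$ with $y\in B(z;h/2)$. Here $c_i(y)\le-h/2$ and $\|y-x\|\le3$, so
$$c_i(x+t(y-x))\le(1-t)c_i(x)+tc_i(y)+\tfrac92L't<0 .$$
By Assumption 5.1, each component of $g$ has error at most $9M't^2/(th/2)=18M'/\sqrt n$. The total error is at most $18M'\le\epsilon/8$. □

### 5.2 The Subproblem and the Number of Cuts

**Lemma 5.3** *Let $x=x^{(k)}\in\mathcal L$ and $\|g-\nabla f(x)\|\le\epsilon/8$. Suppose that every cut in $\mathcal C$ is suitable for some constraint on $B(x;2)$. Then Steps 2 and 3 have solutions. If Step 2 stops, there are $\lambda_i\ge0$ with*
$$\Big\|\nabla f(x)+\sum_i\lambda_i\nabla c_i(x)\Big\|+\sum_i\lambda_i|c_i(x)|\le\epsilon.\tag{5}$$

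**Proof:** Take $u$ from Assumption 5.3, and let $\ell\in\mathcal C$ be suitable for $i$. If $c_i(x)\ge-r'$, then $\ell(x+u)\le-\sigma+2\beta$. Otherwise $\ell(x+u)\le-r'+\beta+1$. In both cases $\ell(x+u)\le-\sigma/2$. Thus $x+u$ solves Step 3, and $s=u$ strictly satisfies the cut constraints of Step 2.

Suppose Step 2 stops. By strong duality, there are $\mu_\ell\ge0$ such that
$$g^Ts+\sum_\ell\mu_\ell\big(\ell(x+s)+2\beta\big)\ge-\epsilon/2\qquad\forall s\in B(0;1).$$
Taking $s=u$ gives $\frac\sigma4\sum_\ell\mu_\ell\le\|g\|+\epsilon/2\le2G$. Minimizing over $s$ instead gives
$$\Big\|g+\sum_\ell\mu_\ell\nabla\ell\Big\|-\sum_\ell\mu_\ell\,\ell(x)\le\frac\epsilon2+2\beta\sum_\ell\mu_\ell .$$
Assign each cut to one constraint for which it is suitable, with scale $\nu_\ell$. Let $\lambda_i$ be the sum of $\mu_\ell/\nu_\ell$ over the cuts assigned to $i$. By Definition 4.1, the left side of (5) is at most
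$$\frac\epsilon8+\frac\epsilon2+4\beta\sum_\ell\mu_\ell\le\frac{5\epsilon}8+\frac{32\beta G}\sigma\le\epsilon.\qquad\square$$

**Theorem 5.4** *Suppose that* ConstructCut *has property (C). Then Algorithm 1 returns an $\epsilon$-KKT point within $N$ iterations. It calls* ConstructCut *at most*
$$R=m\big(1+2N\sqrt{\Lambda/\bar M}\big)\tag{6}$$
*times.*

**Proof:** We show by induction that $x^{(k)}\in\mathcal L$, that $z\in B(x^{(k)};2)$ is a center, and that all cuts in $\mathcal C$ are suitable on $B(x^{(k)};2)$. These statements hold initially by Lemma 5.1.

A cut created at an iterate $x$ is suitable on $B(x;T+1)$. It is used only at iterates within distance $T-1$ of $x$, so it remains suitable until the next reset. At an acceptance, Lemma 5.1 shows that $z^+$ is a center, and $\|z^+-x^{(k+1)}\|\le2$. The new iterate has passed the feasibility test, and Lemma 5.2 gives
$$f(x^{(k+1)})-f(x^{(k)})\le-\frac\epsilon2+\frac\epsilon8+\frac{M'}2\le-\frac\epsilon4 .$$
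This completes the induction. In the original units the decrease is at least $\epsilon\Delta/4$, so there are at most $N-1$ acceptances.

Every point $y$ tested in Step 4 lies in $B(x^{(k)};2)$ and satisfies $\ell(y)\le-2\beta$ for all $\ell\in\mathcal C$. Hence $c_i(y)\le-\sigma\beta/2$ for every constraint that already has a cut. By (C), each call produces a cut for a constraint that has none, and this constraint must be hidden. There are therefore at most $m$ calls between resets, and at most $m\lceil N/T\rceil\le R$ in all.

The algorithm must consequently stop in Step 2. In the original units, (5) bounds the two residuals of Definition 3.1 by $\epsilon$ and $\epsilon\Delta\le\epsilon^2$. □

## 6 Constructing Cuts

### 6.1 A Boundary Search

Bisection may fail at every step. The following search spends more successful evaluations in order to fail less often.

Fix an integer $j\ge1$, and take a segment of length at most $4$ with one feasible and one infeasible end. Divide it into $\lceil\Gamma^{20/j}\rceil$ equal parts. Starting from the feasible end, evaluate the interior division points until one fails or none remain. This identifies a part with one feasible and one infeasible end. Repeat on that part, for $j$ rounds in all, and return the final feasible end.

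The search makes at most $j\Gamma^{20/j}$ evaluations, of which at most $j$ fail. Its output lies within
$$\eta=\Gamma^{-19}$$
of an infeasible point further along the segment. These facts hold even if the feasible part of the segment is disconnected.

### 6.2 Construction

Near a boundary point, the feasible set is almost the epigraph of a convex piecewise linear function. Differences taken across a corner would mix the normals of several constraints. We avoid corners by a random shift, and we check the outcome by comparing forward and backward differences.

**Algorithm 2: ConstructCut$(z,y)$**

**Step 0 (Locate the Boundary)** Search the segment from $z$ to $y$ to obtain $q$. Set $v=(y-z)/\|y-z\|$, $\omega=\Gamma^{-12}$ and $\delta=\Gamma^{-16}$.

**Step 1 (Sample)** Draw $w$ uniformly from $[-\omega,\omega]^n$. For each $w'\in\{w,\ w\pm\delta e_1,\dots,w\pm\delta e_n\}$, search the segment
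$$\{q+w'-tv\mid|t|\le\Gamma^{-10}\},$$
starting from $t=\Gamma^{-10}$. Let $\hat\phi(w')$ be the value of $t$ returned.

**Step 2 (Check for a Corner)** Set
$$\hat g^+_l=\frac{\hat\phi(w+\delta e_l)-\hat\phi(w)}\delta,\qquad\hat g^-_l=\frac{\hat\phi(w)-\hat\phi(w-\delta e_l)}\delta .$$
If $\sum_l(\hat g_l^+-\hat g_l^-)>2\Gamma^{-2}$, **go to Step 1**.

**Step 3 (Return)** Return $\ell(x)=(\hat g^+)^T(x-q)/\|\hat g^+\|$.

### 6.3 Suitability

**Lemma 6.1** *Under the hypotheses of (C), Algorithm 2 is well defined and makes at most $4n+3$ boundary searches in expectation. Every cut that it returns satisfies the conclusion of (C).*

**Proof:** *The direction $v$ crosses the nearby constraints.* Let $p$ lie on the segment from $z$ to $y$, and suppose $c_i(p)\ge-h/2$. Since $c_i(z)\le-h$ and $\|p-z\|\le4$, Taylor's inequality gives
$$\|p-z\|\,\nabla c_i(p)^Tv\ge h/2-8L'\ge h/4 .$$
Thus $\nabla c_i(p)^Tv\ge h/16\ge1/\Gamma$. In particular, $c_i$ keeps increasing from $p$ to $y$.

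Let $I=\{i\mid c_i(q)\ge-1/\Gamma\}$. For $i\in I$, the preceding paragraph and (4) give
$$d_i:=\nabla c_i(q)^Tv\in[1/\Gamma,1],\qquad c_i(y)\ge-1/\Gamma>-\sigma\beta/2.\tag{7}$$
Since $q$ is within $\eta$ of an infeasible point, some $i\in I$ has $c_i(q)\ge-\eta$.

*The searches measure a convex function.* Define
$$\phi_i(w)=\frac{c_i(q)+\nabla c_i(q)^Tw}{d_i},\qquad\phi=\max_{i\in I}\phi_i .$$
Then $\phi$ is convex and $\Gamma$-Lipschitz, with $-\Gamma\eta\le\phi(0)\le0$. If $\|w'\|_\infty\le2\omega$, then $\|w'\|\le\Gamma^{-11}/4$, and so $|\phi(w')|\le\Gamma^{-10}/2$.

The segments of Step 1 lie in $B(q;2\Gamma^{-10})$, where every constraint outside $I$ holds. For $i\in I$,
$$\big|c_i(q+w'-tv)/d_i-(\phi_i(w')-t)\big|\le2L'\Gamma^{-19}\le\eta .$$
Hence $q+w'-tv$ is feasible when $t\ge\phi(w')+\eta$ and infeasible when $t<\phi(w')-\eta$. Each search therefore has valid ends, and $|\hat\phi(w')-\phi(w')|\le2\eta$. If $g_l^\pm(w)$ denote the exact difference quotients of $\phi$, then
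$$|\hat g_l^\pm-g_l^\pm|\le4\eta/\delta=4\Gamma^{-3}.\tag{8}$$

*The check usually passes.* Convexity gives $g_l^+\ge g_l^-$. Also, $g_l^-(w)=g_l^+(w-\delta e_l)$ and $|g_l^+|\le\Gamma$. Integrating $g_l^+-g_l^-$ over $w_l\in[-\omega,\omega]$ leaves only two intervals of length $\delta$, so
$$\mathbb E\,(g_l^+-g_l^-)\le\Gamma\delta/\omega=\Gamma^{-3}.$$
By Markov's inequality, $\sum_l(g_l^+-g_l^-)\le\Gamma^{-2}$ with probability at least $1/2$. In that event Step 2 passes, by (8) and $8n\le\Gamma$. The expected number of searches is at most $1+2(2n+1)$.

*A passed check identifies one constraint.* Suppose Step 2 passes. Then $\sum_l(g_l^+-g_l^-)\le3\Gamma^{-2}$ by (8). Choose $i\in I$ with $\phi_i(w)=\phi(w)$. Since $\nabla\phi_i$ is a subgradient of $\phi$ at $w$, its $l$-th component lies in $[g_l^-,g_l^+]$. Consequently $\|\hat g^+-\nabla\phi_i\|\le4\Gamma^{-2}$. As $\|\nabla\phi_i\|\ge1$, normalization gives
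$$\|\nabla\ell-\nabla c_i(q)/\nu\|\le8\Gamma^{-2},\qquad\nu:=\|\nabla c_i(q)\| .$$
The identity $c_i(q)/d_i=\phi(w)-\nabla\phi_i^Tw$ gives $|c_i(q)|\le\Gamma^{-10}$. Since $\|q-x\|\le2$, we have $c_i(x)\ge-r'$, and hence $1\ge\nu\ge\sigma-2L'\ge\sigma/2$.

Any $x'\in B(x;T+1)$ is within $4T$ of $q$. By (4) and $T\le\Gamma/10^4$,
$$|c_i(x')/\nu-\ell(x')|\le\frac{2\Gamma^{-10}}\sigma+32T\Gamma^{-2}+\frac{16T^2L'}\sigma\le\beta,$$
$$\|\nabla c_i(x')/\nu-\nabla\ell\|\le8\Gamma^{-2}+\frac{8TL'}\sigma\le\beta .$$
Together with (7), this proves (C). □

### 6.4 Evaluation Complexity

**Theorem 6.2** *Suppose that Assumptions 5.1–5.3 and (2) hold, and let $j\ge1$ be an integer. Algorithm 1, with Algorithm 2 as its subroutine, terminates almost surely. Its iterates and its interpolation points for $f$ are feasible, and its output is always an $\epsilon$-KKT point. With $N$, $\Gamma$ and $R$ as in (3) and (6),*
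$$\mathbb E[\text{evaluations}]\le5nN+10\,nj\,\Gamma^{20/j}R,\qquad\mathbb E[\text{failures}]\le8\,njR .$$

**Proof:** Apply Theorem 5.4 and Lemma 6.1. Step 1 and the successful pass through Step 4 use at most $3n+2$ evaluations per iteration, and none of these fail. Each call to Algorithm 2 follows a pass with at most $2n+1$ evaluations and one failure. Conditional on the past, the call makes at most $4n+3$ searches in expectation. The costs in Section 6.1 give both bounds. □

**Corollary 6.3** *Let the hypotheses of Theorem 6.2 hold.*

1. *Suppose that $L=0$ and that $\epsilon$ is small enough for $\Gamma\le\epsilon^{-3}$. With $j=60$, the expected number of evaluations is at most $5nN+600\,mn/\epsilon$, where $N=O(1+MD\epsilon^{-2})$. The expected number of failures is at most $480\,mn$.*
2. *For any $L$, the choice $j=\lceil20\log_2\Gamma\rceil$ gives an expected number of evaluations of*
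$$O\Big(n(1+\bar MD\epsilon^{-2})+mn\big(1+\sqrt{\bar M\Lambda}\,D\epsilon^{-2}\big)\log\Gamma\Big).$$

**Proof:** In the first case, $R=m$ and $\Gamma^{20/j}\le1/\epsilon$. In the second, $\Gamma^{20/j}\le2$. □

When $m=0$, the algorithm is deterministic and never fails. For linear constraints and any $m$, Lemma 3.2 shows that $\chi$ tends to zero along the outputs as $\epsilon\to0$.

## 7 Lower Bounds

A *method* receives the dimension, the tolerance, the starting point and the problem constants. It may randomize and may use unlimited computation. It has *budget $Q$* on a class of problems if its expected number of evaluations is at most $Q$ on every member. We take $Q\ge11$.

The problems in this section have no known constraints. The letters $c,C$ and the $O(\cdot)$ notation denote absolute constants. Apart from the problem constants, the symbols of Sections 4–6 are free for reuse.

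### 7.1 Hidden Wells

Let $S$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $S'(s)=140s^3(1-s)^3$ in between. Then $S\in C^3$ and $\min\{S,1-S\}\le S'$. Let $H(y)=\sqrt{1+\|y\|^2}$. This function is convex and $1$-Lipschitz, and its second and third derivatives are bounded independently of the dimension.

Both constructions have a block of variables $u$ and, for $1\le i\le N$, a block $y_i\in\mathbb R^{d'}$. Different indices may share a block. Given $\rho\in(0,1]$, points $p_i$, and points $w_i$ in the unit ball, define
$$
\begin{gathered}
\pi_i=S\big(2-\|u-p_i\|/\rho\big),\qquad\psi_i=S\big(2-\|y_i-w_i\|/\rho\big),\\
\zeta_i=S(20\psi_i-1),\qquad E_i=H(y_i-w_i)-H(y_i).
\end{gathered}
$$
Set $\psi_0=\zeta_0=1$ and $\zeta_{N+1}=0$. Note that $|E_i|\le1$.

Subtracting a multiple of $\psi_i$ creates a narrow well at $w_i$. Adding $E_i$ to $H(y_i)$ pulls $y_i$ into that well.

**Lemma 7.1** *Let $\tau\in[0,1]$ and $a\ge K/2>0$. Suppose that*
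$$\|(1-\tau)\nabla H(y_i)+\tau\nabla H(y_i-w_i)-a\nabla\psi_i\|\le\rho/4.\tag{9}$$
*Then $\psi_i\le4/K$ or $\psi_i\ge1-4/K$. If $\tau=1$, then $\psi_i=1$.*

**Proof:** We have $a\|\nabla\psi_i\|\le2$ and $\min\{\psi_i,1-\psi_i\}\le\rho\|\nabla\psi_i\|$, which gives the first claim. Both $\nabla H(y_i-w_i)$ and $-\nabla\psi_i$ are nonnegative multiples of $y_i-w_i$. If $\tau=1$, it follows that $\|\nabla H(y_i-w_i)\|\le\rho/4$, and so $\|y_i-w_i\|\le\rho$. □

We call well $i$ *off* in the first case and *on* in the second. Well $0$ is always on.

A point *visits* $p_i$ if $\|u-p_i\|<2\rho$, and it visits $w_i$ if $\|y_i-w_i\|<2\rho$. Our families of problems have four properties.

- **(a)** The feasible set depends only on $p_1,\dots,p_N$.
- **(b)** The objective depends on $p_i$ only through $\pi_i$.
- **(c)** For each $i$, there is a function $f^{[i]}$ that does not depend on $w_i,\dots,w_N$ and that equals $f$ at every point visiting none of $p_i,w_i,\dots,w_N$.
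- **(d)** Every acceptable output visits $w_N$.

**Lemma 7.2** *Consider a family with properties (a)–(d). Let each $p_i$ range over at least $P$ points with mutual distances at least $4\rho$, and let each $w_i$ range over the unit ball. Suppose that*
$$P\ge Q^8,\qquad N^2Q^2(2\rho)^{d'}\le0.1.\tag{10}$$
*Suppose also that a method with budget $Q$ gives an acceptable output with probability at least $1/2$ on every member. Then on some member its expected number of failures is at least $N\log P/(40\log Q)$.*

**Proof:** Choose all $p_i$ and $w_i$ independently and uniformly, and let $J$ be the expected number of failures. Truncate the method after $10Q$ evaluations. Its *run* is the list of evaluated points followed by the output, and has at most $Q^2$ entries. By Markov's inequality and (d), with probability at least $0.3$ the run visits $w_N$ and has at most $10J$ failures. We bound this probability from above, with the method's random choices fixed.

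Suppose first that the run visits $w_N$ but misses some $p_i$. By (a) and (c), it agrees with the run on $f^{[i]}$ up to and including its first visit to one of $w_i,\dots,w_N$. The run on $f^{[i]}$ is independent of those points, so it visits one of them with probability at most $NQ^2(2\rho)^{d'}$. Summing over $i$ bounds the probability of this case by $0.1$.

Now fix all the $w_i$, and consider runs that visit every $p_i$ and have at most $10J$ failures. Record the positions of the failures and, for each $i$, the position of the first visit to $p_i$. There are at most $Q^{20J+2N}$ records.

A record determines $(p_1,\dots,p_N)$, because the run can be replayed from it. At a recorded first visit, the current point identifies $p_i$, since the candidates are $4\rho$-separated. Before that visit, $\pi_i=0$. By (b), every function value can thus be computed when it is needed, and the record says which evaluations fail. This case therefore has probability at most $Q^{20J+2N}/P^N$.

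It follows that $Q^{20J+2N}\ge0.2P^N$. Since $P\ge Q^8$, we obtain $Q^{20J}\ge P^{N/2}$. □

### 7.2 Linear Constraints

**Theorem 7.3** *There are absolute constants $c,\epsilon_0,n_0>0$ such that the following holds. Let $m\ge1$, $n\ge n_0$, $\epsilon\le\min\{\epsilon_0,m^{-16}\}$ and $11\le Q\le\epsilon^{-cn}$. Consider the problems with $m$ hidden linear constraints that satisfy Assumptions 5.1–5.3 with $M=G=D=1$ and $\sigma=r=1/2$, and whose objective has a $1$-Lipschitz Hessian. Suppose a method with budget $Q$ returns a feasible point with $\chi\le2\epsilon$ with probability at least $1/2$ on each of them. Then on one of them its expected number of failures is at least*
$$c\,mn\,\frac{\log(1/\epsilon)}{\log Q}.$$

**Proof:** Put $N=m$, $\rho=\epsilon^{1/8}$ and $d=d'=\lfloor(n-1)/3\rfloor$, so that $m\le\rho^{-1/2}$. The variables are $t\in\mathbb R$ and $u,y^{\rm odd},y^{\rm even}\in\mathbb R^d$. The block $y_i$ is chosen by the parity of $i$. Any remaining variables are unused, and $x^{(0)}=0$.

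*The constraints.* On a great circle of the unit sphere, choose $\theta_1,\dots,\theta_m$ within angle $\pi/4$ of $e_1$, with mutual distances at least $1/m$. Let $p_i$ range over a $4\rho$-separated set of unit vectors within $1/(10m)$ of $\theta_i$. A volume argument in the tangent plane supplies at least $(80m\rho)^{-(d-1)}\ge\rho^{-d/4}=:P$ such vectors.

Constraint $i$ is $(2\theta_i-p_i)^T(u-p_i)\le0$, scaled to have a unit normal. For $l\ne i$,
$$(2\theta_i-p_i)^T(p_l-p_i)\le-\tfrac12\|p_l-p_i\|^2+2\|\theta_i-p_i\|\,\|p_l-p_i\|<0 .$$
So every $p_i$ lies in the polyhedron $U$ defined by these constraints, and $p_i=\operatorname{Proj}_U(2\theta_i)$. Each unit normal has first component at least $1/2$, and $B(0;1/2)\subseteq U$. Hence Assumptions 5.2 and 5.3 hold.

*The objective.* Let $\mu=C_1\rho^{-2}$ and $K=C_2(\mu+m)$, where $C_1$ and $C_2$ are large absolute constants. Stage $i$ is the interval $10(i-1)\le t\le10i$, with local time $s=t-10(i-1)$.

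We define well depths $\alpha_0(t),\dots,\alpha_m(t)$. For $t\le0$, let $\alpha_0=K+2Kt$ and let the others vanish. In stage $i$, only $\alpha_{i-1}$ and $\alpha_i$ are nonzero, and they evolve continuously according to
$$
\begin{array}{lll}
0\le s\le6:&\alpha_{i-1}'=2K(1-S(s-5)),&\alpha_i'=2KS(s-1),\\
6\le s\le10:&\alpha_{i-1}=\alpha_{i-1}|_{s=6}\,(1-S(s-7)),&\alpha_i'=2K-\alpha_{i-1}'.
\end{array}
$$
For $t\ge10m$, let $\alpha_m'=2K(1-S(t-10m))$. On $t\ge0$, the depths and their first three derivatives are $O(Km)$. In stage $i$, we have $\alpha_{i-1}\ge K$ for $s\le6$ and $\alpha_i\ge K$ for $s\ge3$.

Using the local time of stage $i$, let
$$a_i(t)=S(s-4)S(7-s),\qquad b_i(t)=S(s)S(4-s).$$
These equal $1$ for $s\in[5,6]$ and $s\in[1,3]$, respectively. Define
$$\tau_i=a_i(t)\,\zeta_{i-1}\pi_i+b_{i+1}(t)\,\zeta_{i+1}\in[0,1],\qquad\theta(t)=\theta_1+\sum_{i=2}^mS(t-10(i-1))(\theta_i-\theta_{i-1}),$$
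and
$$F=Kt-\sum_{i=0}^m\alpha_i(t)\psi_i+H(y^{\rm odd})+H(y^{\rm even})+\sum_{i=1}^m\tau_iE_i+\mu H(u-2\theta(t)).$$

Set $f=(8\epsilon/\rho)F$. The first three derivatives of $F$, and the gap $F(0)-\inf F$, are $O(Km\rho^{-3})=O(\rho^{-11/2})$. For $f$ they are $O(\rho^{3/2})$, so the problem belongs to the stated class when $\epsilon_0$ is small.

Properties (a) and (b) hold by construction. If a point visits none of $p_i,w_i,\dots,w_m$, then $\psi_l=\zeta_l=\tau_l=0$ for all $l\ge i$. Replacing these quantities by zero defines $f^{[i]}$ and proves (c).

*Property (d).* Let $\chi(x)\le2\epsilon$. The variables other than $u$ are unconstrained, so the partial gradients of $F$ in those variables have norm at most $\rho/4$. Suppose that $t$ lies in stage $i$. For $l\in\{i-1,i\}$ with $l\ge1$, the gradient in $y_l$ has the form (9), with $\tau=\tau_l$ and $a=\alpha_l+O(1)$. Thus Lemma 7.1 applies whenever $\alpha_l\ge K$.

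We claim that $\pi_i=1$ if $s\in[5,6]$. Let $u'=\operatorname{Proj}_U(u-\nabla_uf)$, so that $\|u'-u\|\le2\epsilon$, and put $\xi=\|u'-p_i\|$. The projection inequality gives $\nabla_uF^T(u'-p_i)\le\rho\xi/4$. Also,
$$\nabla_uF=\mu\nabla H(u'-2\theta_i)+O(1/\rho).$$
By convexity of $H$,
$$\mu\big(H(u'-2\theta_i)-H(p_i-2\theta_i)\big)\le C\xi/\rho .$$
Since $\|u'-2\theta_i\|^2\ge\|p_i-2\theta_i\|^2+\xi^2$, the left side is at least $c\mu\min\{\xi^2,\xi\}$. For large $C_1$ this gives $\xi\le\rho/2$. Hence $\|u-p_i\|\le\rho$, as claimed.

Now consider
$$\partial_tF=K-\alpha_{i-1}'\psi_{i-1}-\alpha_i'\psi_i+O(\mu).$$
The following estimates hold up to an error $O(\mu+m)$.

- *Case $0\le s\le5$, with well $i-1$ on.* Then $\partial_tF\le-K$.
- *Case $0\le s\le5$, with well $i-1$ off.* For $s\le1$, we have $\partial_tF=K$. For $1\le s\le3$, Lemma 7.1 gives $\tau_{i-1}\ne1$, so $\psi_i<1/10$ and $\partial_tF\ge4K/5$. For $3\le s\le5$, well $i$ is on or off, and $\partial_tF=\pm K$.
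- *Case $5\le s\le6$.* If well $i$ is on, then $\partial_tF\le-K$. If it is off, then $\tau_i=\zeta_{i-1}\ne1$, so well $i-1$ is also off and $\partial_tF=K$.
- *Case $6\le s\le10$.* Here $\alpha_{i-1}'\le0$ and $\alpha_{i-1}'+\alpha_i'=2K$. So $\partial_tF\le-K$ if well $i$ is on, and $\partial_tF\ge K$ if it is off.

For large $C_2$, every case gives $|\partial_tF|\ge K/2$, a contradiction. For $t\le0$ we have $\partial_tF=-K$. Hence $t>10m$, where $\partial_tF=K-\alpha_m'\psi_m$. This forces $\psi_m>0$ and proves (d).

Finally, (10) holds when $c$ and $\epsilon_0$ are small and $n_0$ is large. Since $\log P=(d/32)\log(1/\epsilon)$, Lemma 7.2 gives the result. □

For a budget $Q=\epsilon^{-\gamma}$ with fixed $\gamma$, and for $n\ge\max\{n_0,\gamma/c\}$, the bound is $c\,mn/\gamma$. By Lemma 3.2, it applies to methods that return $\epsilon$-KKT points. It therefore matches Corollary 6.3 up to a constant factor for small $\epsilon$.

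### 7.3 One Curved Constraint

A curved boundary can hide a new normal at every step of the chain.

**Theorem 7.4** *There are absolute constants $c,C,\epsilon_0>0$ such that the following holds. Let $\epsilon\le\epsilon_0$, $Q\ge11$ and $n\ge C\epsilon^{-2}\log(Q/\epsilon)$. Consider the problems with one hidden, possibly nonconvex constraint that satisfy Assumptions 5.1–5.3 with $M=G=D=L=C$ and $\sigma=r=1/2$. Suppose a method with budget $Q$ returns an $\epsilon$-KKT point with probability at least $1/2$ on each of them. Then on one of them its expected number of failures is at least $c\,n\epsilon^{-2}/\log Q$.*

**Proof:** Let $N=\lceil\epsilon^{-2}\rceil$, $d=\lfloor n/2\rfloor\ge N$ and $d'=\lceil\log_2(10N^2Q^2)\rceil$. The variables are $t\in\mathbb R$, $u\in\mathbb R^d$ and $N$ separate blocks $y_i\in\mathbb R^{d'}$. They fit in $\mathbb R^n$ when $C$ is large.

Let $\rho\le1/4$ be a small absolute constant, and put $\theta_i=5(e_1+\dots+e_{i-1})$. Let $p_i$ range over a maximal $4\rho$-separated subset of $B(\theta_i;8\rho)$. Such a set has at least $P=2^d$ points, so (10) holds. Define
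$$\varphi(u)=\sum_{i=1}^NS(2-\|u-\theta_i\|)\big(H(u-\theta_i)-H(u-p_i)\big).$$
The summands have disjoint supports, so $\varphi$ and its first two derivatives are $O(\rho)$. Fix $\rho$ so that $\|\nabla\varphi\|\le1/5$. Choose a large absolute constant $\mu$, and then a much larger one $K$. Set
$$\tau_i=1-(1-\zeta_{i+1})(1-\zeta_{i-1}\pi_i),\qquad Z=t-\mu\varphi(u)/\sqrt N,$$
$$F=-\sqrt N\,t+\mu H\Big(u-5\sum_{i=1}^N\zeta_ie_i\Big)+\sum_{i=1}^N\big(H(y_i)-K\psi_i+\tau_iE_i\big).$$
The constraint is $Z\le0$. The starting point has $t=-\sqrt N$ and all other variables zero.

Each term of the last sum involves at most three consecutive blocks, and near any point at most one term depends on $u$. Hence $\|\nabla^2F\|=O(1)$ and $\|\nabla F\|=O(\sqrt N)$. The initial gap over $\{Z\le0\}$ is $O(N)$.

With $\kappa=4\epsilon/\rho$, put $f(x)=\kappa^2F(x/\kappa)$ and $c_1(x)=\frac\kappa2Z(x/\kappa)$, and scale the starting point by $\kappa$. Since $\kappa\sqrt N$ lies between $4$ and an absolute constant, this problem belongs to the stated class for small $\epsilon_0$. The direction of decreasing $t$ serves in Assumption 5.3. Properties (a)–(c) hold as in Theorem 7.3.

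To prove (d), take an $\epsilon$-KKT point. In the unscaled variables, $\|\nabla F+\lambda\nabla Z\|\le\rho/4$ for some $\lambda\ge0$. The gradient in $y_i$ has the form (9), with $\tau=\tau_i$ and $a=K+O(\mu)$. By Lemma 7.1, each $\zeta_i$ is $0$ or $1$. Moreover, $\zeta_{i+1}=1$ implies $\tau_i=1$, and hence $\zeta_i=1$.

Suppose $\zeta_N=0$, and let $i$ be the first index with $\zeta_i=0$. Then $5\sum_{l\ge1}\zeta_le_l=\theta_i$. The $t$-component of the residual gives $|\lambda-\sqrt N|\le1$. The $u$-component then gives
$$\|\nabla H(u-\theta_i)-\nabla\varphi(u)\|\le O\Big(\frac1{\mu\rho}\Big)+\frac1{\sqrt N}\le\frac\rho4 .$$
If $\|u-\theta_i\|\ge1$, the left side is at least $1/\sqrt2-1/5$, which is impossible. Otherwise it equals $\|\nabla H(u-p_i)\|$, so $\|u-p_i\|\le\rho$. Then $\pi_i=\tau_i=1$, and Lemma 7.1 gives $\zeta_i=1$, a contradiction.

Thus (d) holds, and Lemma 7.2 gives at least $Nd\log2/(40\log Q)$ expected failures. □
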